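# Worst-Case Sentence-Pair Tasks Separate LSTMs from Sums of Word Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed sensing shows that a sum of word vectors, of dimension nearly linear in the document length $T$, matches every linear Bag-of-Words (BoW) classifier. We show that this guarantee does not extend to *pairs* of documents under the standard featurization $[|z_a-z_b|,\ z_a\odot z_b]$. We ask one embedding to match all linear classifiers over the same features of the BoW vectors, up to a small constant normalized error. Word counts satisfy $\sum_i x_i^4\le T$, and the vocabulary has size $V\ge T^5$. A sum of word vectors then needs dimension $\Omega(T^{3/2})$, and still $\Omega(T^{5/4})$ if no word occurs more than twice. If classifier norms must be preserved up to a constant, the optimal dimension is $\tilde\Theta(T^4)$. In contrast, an LSTM with a step-function gate meets all these requirements with memory $O(T\log V)$. We also construct word vectors from fast matrix multiplication algorithms, which shows that the exponent $3/2$ is optimal if $\omega=2$.

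## 1 Introduction

Adding up word vectors is a strong baseline for text embedding, and Arora et al. (2018) gave a reason for this. The sum is a linear measurement of the BoW vector. If the measurement matrix has the restricted isometry property (RIP), then one embedding of dimension $\tilde O(T)$ matches linear BoW classifiers on every task. Their guarantee for LSTMs follows by simulating such a measurement, so it does not distinguish LSTMs from linear schemes.

Embeddings are also evaluated on entailment and paraphrase tasks, where the input is a pair of documents and the classifier sees $[|z_a-z_b|,\ z_a\odot z_b]$. Arora et al. report such experiments and note that their theory does not cover them. We ask whether it can. The natural baseline applies the same featurization to the two BoW vectors, so that a classifier can weigh which words the documents share and which they do not.

We consider documents with $\sum_i x_i^4\le T$ in which each word occurs at most $r$ times, where $2\le r\le T^{1/4}$. For a small constant error we prove the following.

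1. **Linear schemes need superlinear dimension.** If $V\ge T^5$, an affine function of the BoW vector that matches the baseline on all tasks has dimension $\Omega(\max\{T^{5/4},Tr^2\})$. This holds for arbitrary word vectors and arbitrarily large classifier weights. If classifier norms must be preserved, as they are in the RIP argument, the bound rises to $\Omega(T^4)$.
2. **LSTMs do not.** An LSTM in the model of Arora et al. matches the baseline and preserves classifier norms with memory $O(T\log V)$. To our knowledge this is the first separation between the two kinds of embedding on pair tasks.
3. **The lower bounds leave little room.** The bound $T^4$ is tight up to logarithms. For $r\ge T^{1/6}$, any polynomial improvement of $Tr^2$ at polynomial vocabulary size would prove that the matrix multiplication exponent $\omega$ exceeds 2. For smaller $r$ a gap remains even if $\omega=2$.

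| Embedding | Classifier norm | Lower bound | Upper bound | Upper bound if $\omega=2$ |
|---|---|---|---|---|
| LSTM | preserved | $T$ | $T$ | |
| Linear | preserved | $T^4$ | $T^4$ | |
| Linear, $r=T^{1/4}$ | arbitrary | $T^{3/2}$ | $T^{25/16}$ | $T^{3/2}$ |
| Linear, $r=2$ | arbitrary | $T^{5/4}$ | $T^{3/2}$ | $T^{4/3}$ |

Table 1: Dimension needed for all pair tasks when $V\ge T^5$, omitting factors $T^{o(1)}$ and powers of $\log V$.

## 2 Related Work

Learning from compressed measurements was analyzed by Calderbank et al. (2009) and applied to text by Arora et al. (2018). The pair featurization is that of Tai et al. (2015). Shen et al. (2018) compare averaging, max-pooling and LSTMs experimentally.

Two lower bounds are closest to ours. Garg et al. (2026) show that linearly reading every coordinate of a $k$-sparse vector from a linear embedding takes about $k^2$ dimensions, using rank bounds for near-identity matrices (Alon, 2003). Our $Tr^2$ bound reduces to an argument of this type, which gives only $\Omega(T)$ when $r$ is constant. The $T^{5/4}$ bound needs a new argument, which uses the low dimension of both the embeddings and the space of classifiers. Allen-Zhu et al. (2015) show that RIP in $\ell_4$ takes $\tilde\Theta(k^4)$ rows. Our $T^4$ lower bound adapts their norm comparison to embeddings that need not be isometries, and the matching upper bound uses their matrices. Related constructions for sparse Boolean circuits appear in work on computation in superposition (Hänni et al., 2024).

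Our LSTM runs the conservative-update sketch of Estan & Varghese (2002) on an expander of the kind used by Berinde et al. (2008). It approximates max-pooling, which Silwal et al. (2025) used to preserve distances between nonnegative sparse vectors. Applying fast matrix multiplication to sums of random tensor features is reminiscent of algorithms for finding correlated pairs (Valiant, 2012; Alman & Zhang, 2023).

## 3 Embeddings of Document Pairs

We write $[\cdot,\cdot]$ for concatenation and $\odot$ for the entrywise product. Throughout, $V\ge T\ge16$ are integers and $2\le r\le T^{1/4}$.

### 3.1 The Bag-of-Words Pair Vector

Let $x_a\in\mathbb N^V$ be the vector of word counts of document $a$, and let
$$\Psi(x,y)=[\,|x-y|,\ x\odot y\,].$$
Learning guarantees scale with the norm of the features, and $\|\Psi(x,x)\|_2^2=\sum_ix_i^4$. We therefore call a document *admissible* if its BoW vector lies in
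$$\mathcal X_{T,r}=\Big\{x\in\mathbb N^V:\ \sum_i x_i^4\le T,\ \ \|x\|_\infty\le r\Big\}.$$
Admissible documents have length at most $T$. They include all documents of length at most $T/8$ that use no word more than twice. For nonnegative integer vectors,
$$\|\Psi(x,y)\|_1\le\|\Psi(x,y)\|_2^2\le\|x\|_4^4+\|y\|_4^4,\tag{1}$$
and the right side is at most $2T$ on admissible pairs.

### 3.2 Linear and LSTM Embeddings

A *linear scheme* is an embedding $\varphi(a)=Ax_a+z_0$ with $A\in\mathbb R^{d\times V}$ and $z_0\in\mathbb R^d$. The columns of $A$ are the word vectors. The offset allows a constant coordinate, and hence a bias in the classifier.

We use the LSTM model of Arora et al. Starting from $h_0=0$, it reads word vectors $v_1,v_2,\dots$ and updates
$$h_t=f(\mathcal T_f(v_t,h_{t-1}))\odot h_{t-1}+i(\mathcal T_i(v_t,h_{t-1}))\odot g(\mathcal T_g(v_t,h_{t-1})).\tag{2}$$
The maps $\mathcal T_*$ are affine. The activations $f,i,g$ are entrywise, nondecreasing and almost everywhere differentiable. Each document ends with a token whose vector is zero. The embedding is the final state, and its dimension is the *memory*.

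### 3.3 Matching All Classifiers

**Definition 3.1.** An embedding $\varphi$ into $\mathbb R^d$ is *$\varepsilon$-faithful* if for every $w\in\mathbb R^{2V}$ there is $u\in\mathbb R^{2d}$ such that, for all admissible $a,b$,
$$\big|u^\top\Psi(\varphi(a),\varphi(b))-w^\top\Psi(x_a,x_b)\big|\le\varepsilon\sqrt T\,\|w\|_2 .$$
It is *$(\varepsilon,\Lambda)$-faithful*, for $\Lambda\ge1$, if $u$ can also be chosen with $R_\varphi\|u\|_2\le\Lambda\sqrt T\|w\|_2$. Here $R_\varphi$ is the maximum of $\|\Psi(\varphi(a),\varphi(b))\|_2$ over admissible pairs.

Faithfulness is what a compressed learning guarantee for all pair tasks requires. Let $\ell_{\mathcal D}$ be the expected logistic loss under a distribution $\mathcal D$ over labeled admissible pairs. The following is proved in Appendix A.

**Proposition 3.1.**

1. *Let $\varphi$ be $(\varepsilon,\Lambda)$-faithful. For every $\mathcal D$, every $w_0$ and every $\delta\le1/2$, suitably $\ell_2$-regularized logistic regression on $m$ i.i.d. embedded pairs returns, with probability at least $1-\delta$, a classifier $\hat u$ with*
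$$\ell_{\mathcal D}(\hat u)\le\ell_{\mathcal D}(w_0)+O\Big(\sqrt T\|w_0\|_2\Big(\varepsilon+\Lambda\sqrt{\tfrac1m\log\tfrac1\delta}\Big)\Big).$$
2. *If $\varphi$ is not $\varepsilon$-faithful, there are $\mathcal D$ and $w_0$ such that every linear classifier over embedded pairs has loss at least $\log2$, while $\ell_{\mathcal D}(w_0)<\log 2-\frac\varepsilon4\sqrt T\|w_0\|_2$.*

## 4 LSTMs versus Linear Schemes

Our main result is the following lower bound.

**Theorem 4.1.** *Let $V\ge T^5$, and let $\varphi$ be a $\frac1{50}$-faithful linear scheme of dimension $d$. Then:*

1. $d=\Omega(T^{5/4})$.
2. $d=\Omega(Tr^2)$.
3. *If $\varphi$ is $(\frac1{50},\Lambda)$-faithful, then $d=\Omega(T^4/\Lambda^4)$.*

None of these bounds applies to LSTMs, as we prove in Appendix B.

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$ there is an $(\varepsilon,O(1))$-faithful LSTM (2) with memory $O(\varepsilon^{-10}\,T\log V)$. Its word vectors are binary, $f$ and $g$ are the identity, and $i$ is a three-valued step function.*

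For fixed $\varepsilon\le1/8$ and $V\ge T^5$, a standard volume argument shows that no embedding does better. There are $e^{\Omega(T\log V)}$ sets $S$ of $T$ words with pairwise intersections at most $T/2$. Approximate the classifiers $[0,1_S]$ on the pairs $(a,a)$, where $a$ has $T$ distinct words. The resulting functions of $a$ lie in a space of dimension at most $d$, are bounded by $2T$, and are $T/4$-separated in the supremum norm. There are at most $17^d$ such functions.

### 4.1 From Pair Classifiers to Quadratic Forms

Fix a $\frac1{50}$-faithful linear scheme. For an integer $1\le t\le r/2$, set
$$k_t=\lfloor T/(16t^4)\rfloor\ge T/(32t^4),\qquad k=k_1 .$$
Let $\Sigma_t$ be the set of vectors in $\{0,\pm1\}^V$ with exactly $k_t$ nonzero entries. For each $\sigma\in\Sigma_t$, fix a classifier that matches $w=[0,\sigma]$. Let $u_\sigma\in\mathbb R^d$ be its weights on the product features, and define
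$$M_\sigma=A^\top\operatorname{diag}(u_\sigma)A .$$
This matrix nearly reproduces $\sigma$ on its diagonal, yet it maps sparse vectors to vectors whose typical entry is small.

**Lemma 4.1.** *For all $\sigma,b\in\Sigma_t$ and $G\subseteq[V]$,*
$$\sum_{i\in G}\sigma_i(M_\sigma)_{ii}\ \ge\ |G\cap\operatorname{supp}\sigma|-k_t/4,\tag{3}$$
$$\|M_\sigma b\|_2^2\ \le\ \frac{16Vk_t}{Tt^2}.\tag{4}$$

*Proof.* On a pair of identical documents the difference features vanish. The error on such a pair, with BoW vector $x$, is
$$e(x)=\sum_j(u_\sigma)_j(Ax+z_0)_j^2-\sum_i\sigma_ix_i^2 .$$
This is a quadratic polynomial with quadratic part $\Delta=M_\sigma-\operatorname{diag}\sigma$. It satisfies $|e|\le\sqrt{Tk_t}/50$ on $\mathcal X_{T,r}$.

Let $x,y\in\mathbb Z^V$ have $\ell_\infty$ norm at most $r/2$ and $\ell_4$ norm at most $T^{1/4}/2$. Split them into positive and negative parts. All four sums $x^\pm+y^\pm$ lie in $\mathcal X_{T,r}$, and
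$$2x^\top\Delta y=e(x^++y^+)-e(x^++y^-)-e(x^-+y^+)+e(x^-+y^-).$$
Since $T\le32t^4k_t$, we get
$$|x^\top\Delta y|\le\sqrt{Tk_t}/25\le\eta,\qquad\text{where }\eta=t^2k_t/4 .$$

For (3), take $x=t\,\xi\odot\sigma\odot1_G$ and $y=t\,\xi\odot|\sigma|$, and average over independent signs $\xi$. This gives $|\sum_{i\in G}\sigma_i\Delta_{ii}|\le k_t/4$.

For (4), take $y=tb$ and let $x$ range over $\Sigma_1$. The $k$ largest entries of $|\Delta y|$ sum to at most $\eta$, so every other entry is at most $\eta/k$. Using $\eta^2\le Tk_t/256$ and $k\ge T/32$,
$$\|\Delta y\|_2^2\le\eta^2+V\eta^2/k^2\le2V\eta^2/k^2\le8Vk_t/T .$$
Also $\|\sigma\odot y\|_2^2\le t^2k_t\le Vk_t/T$. The triangle inequality gives (4). ∎

### 4.2 Proof of Main Result

We use the inequality $(\operatorname{tr}H)^2\le\operatorname{rank}(H)\,\|H\|_F^2$, valid for every square matrix. Inner products and norms of linear maps are Frobenius.

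**Proof of part 1.** We first average the classifiers into a 3-tensor. We then test this tensor on vectors built from the entrywise product of two projections, one for the embeddings and one for the classifiers.

Assume $d\le T^2$, since otherwise we are done. Draw $\sigma$ uniformly from $\Sigma_1$, so that $\mathbb E\,\sigma\sigma^\top=(k/V)I$.

*Averaging the classifiers.* Set $U=\frac Vk\,\mathbb E[u_\sigma\sigma^\top]\in\mathbb R^{d\times V}$. Define $\mathcal M:\mathbb R^V\to\mathbb R^{V\times V}$ by
$$\mathcal Mb=A^\top\operatorname{diag}(Ab)\,U=\tfrac Vk\,\mathbb E\big[(M_\sigma b)\sigma^\top\big].$$
The random variables $\sqrt{V/k}\,\sigma_i$ are orthonormal. Bessel's inequality and (4) give, for $b\in\Sigma_1$,
$$\|\mathcal Mb\|_F^2\le\tfrac Vk\,\mathbb E\|M_\sigma b\|_2^2\le V^2/k.\tag{5}$$
By convexity, (5) holds whenever $\|b\|_\infty\le1$ and $\|b\|_1\le k$. Averaging it over $b\in\Sigma_1$ gives
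$$\|\mathcal M\|_F^2\le V^3/k^2.\tag{6}$$

*The test vectors.* Let $P$ and $Q$ be the orthogonal projections of $\mathbb R^V$ onto the row spaces of $A$ and $U$. Both have rank at most $d$, and
$$\mathcal MP=\mathcal M,\qquad P(\mathcal Mb)Q=\mathcal Mb.\tag{7}$$
Put $\lambda=2d/V$ and $G=\{i:P_{ii}+Q_{ii}\le2\lambda\}$. Markov's inequality gives $|G|\ge V/2$. Define $N_{ij}=P_{ij}Q_{ij}$ for $i,j\in G$, and $N_{ij}=0$ otherwise. For $i,j\in G$, Cauchy–Schwarz gives
$$\|Ne_i\|_1\le\sqrt{P_{ii}Q_{ii}}\le\lambda,\qquad |N_{ij}|\le\sqrt{P_{ii}P_{jj}Q_{ii}Q_{jj}}\le\lambda^2 .$$
Since $k\lambda\le1$, we may apply (5) to each vector $(k/\lambda)Ne_i$. Summing over $i$,
$$\|\mathcal MN\|_F^2\le V\cdot\frac{\lambda^2}{k^2}\cdot\frac{V^2}{k}=\frac{4d^2V}{k^3}.\tag{8}$$

*Comparison with the diagonal.* Define $\mathcal Kb=P\operatorname{diag}(1_G\odot Pb)\,Q$. Expanding $\|\mathcal Kb\|_F^2$ shows that $\mathcal K^*\mathcal K=PNP$. By (7) and (3),
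$$\langle\mathcal M,\mathcal K\rangle=\sum_l\sum_{i\in G}P_{il}(\mathcal Me_l)_{ii}=\sum_{i\in G}(\mathcal Me_i)_{ii}=\frac Vk\,\mathbb E\sum_{i\in G}\sigma_i(M_\sigma)_{ii}\ge\frac V4 .$$
The left side is the trace of $\mathcal M\mathcal K^*$, an operator of rank at most $d$. Hence, by (6), (7) and (8),
$$\frac{V^2}{16}\le d\,\|\mathcal M\mathcal K^*\|_F^2=d\,\langle\mathcal MN,\mathcal M\rangle\le d\,\|\mathcal MN\|_F\|\mathcal M\|_F\le\frac{2d^2V^2}{k^{5/2}} .$$
Thus $d\ge k^{5/4}/\sqrt{32}$. ∎

**Proof of part 2.** Take $t=\lfloor r/2\rfloor\ge r/4$, draw $\sigma$ uniformly from $\Sigma_t$, and set
$$H=\tfrac V{k_t}\,\mathbb E[M_\sigma\operatorname{diag}\sigma].$$
The columns of $H$ lie in the row space of $A$, so its rank is at most $d$. By (3), $\operatorname{tr}H\ge3V/4$. Column $i$ equals $\mathbb E[\sigma_iM_\sigma e_i\mid\sigma_i\ne0]$, so Jensen's inequality gives
$$\|H\|_F^2\le\frac V{k_t}\,\mathbb E\sum_{i\in\operatorname{supp}\sigma}\|M_\sigma e_i\|_2^2\le\frac{16V^2}{Tt^2}.$$
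The last step averages (4) over random signs on $\operatorname{supp}\sigma$. Therefore $d\ge9Tt^2/256$. ∎

**Proof of part 3.** Assume $d\le T^4$ and write $R=R_\varphi$, which is positive by (3). Choose the classifiers so that $\|u_\sigma\|_2\le\Lambda\sqrt{Tk}/R$ for $\sigma\in\Sigma_1$.

Identical pairs show that $\|\varphi(a)\|_4^2\le R$ for every admissible $a$. Each $\sigma\in\Sigma_1$ is a difference of two admissible BoW vectors, so $\|A\sigma\|_4\le2\sqrt R$. This has two consequences. First,
$$\tfrac kV\|A\|_F^2=\mathbb E\|A\sigma\|_2^2\le4R\sqrt d .$$
Second, each row of $A$ has fewer than $k$ entries of magnitude above $2\sqrt R/k$. Let $G$ index the columns $A_i$ that contain no such entry. Then $|G|\ge V-dk\ge V/2$, and
$$\mathbb E\Big\|\sum_{i\in G}\sigma_i\,A_i\odot A_i\Big\|_2^2=\frac kV\sum_{i\in G}\|A_i\|_4^4\le\frac{4R}{k^2}\cdot4R\sqrt d .$$
By (3) and Cauchy–Schwarz,
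$$\frac k4\le\mathbb E\Big\langle u_\sigma,\sum_{i\in G}\sigma_i\,A_i\odot A_i\Big\rangle\le4\Lambda\sqrt{T/k}\;d^{1/4}.$$
Since $k\ge T/32$, the claim follows. ∎

## 5 Word Vectors from Fast Matrix Multiplication

We now ask how closely linear schemes can approach Theorem 4.1. Let $\omega(a,b,c)$ be the exponent of the real tensor rank of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix.

**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$.*

1. *There is an $(\varepsilon,O(1))$-faithful linear scheme of dimension $O_\varepsilon(T^4\log^3V)$.*
2. *Fix $\theta\in[\frac16,\frac14]$ and let $r\le T^\theta$. There is an $\varepsilon$-faithful linear scheme of dimension at most*
$$T^{\,\omega(1-2\theta,\ 4\theta,\ 1-2\theta)+o(1)}\log^{12}V .$$

The proof is in Appendix C. For part 2, we give word $i$ three independent Gaussian vectors $p_i,q_i,g_i$ of nearly unit length, and form
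$$X(x)=\sum_ix_i\,p_iq_i^\top,\qquad Y(y)=\sum_iy_i\,q_ig_i^\top,\qquad W(w)=\sum_iw_i\,g_ip_i^\top .$$
Then
$$\operatorname{tr}(WXY)=\sum_{i,j,l}w_ix_jy_l\,\langle p_i,p_j\rangle\langle q_j,q_l\rangle\langle g_l,g_i\rangle.\tag{9}$$
The terms with $i=j=l$ approximate the desired score $\sum_iw_ix_iy_i$, and we show that the rest is uniformly small. A matrix multiplication algorithm writes the trace as a weighted sum of products of one linear form in $x$ and one in $y$. A classifier over $z_a\odot z_b$ can compute such a sum, so the linear forms of the algorithm supply the coordinates of the word vectors.

Building on the bound $\omega\le9/4$ (OpenAI, 2026), recent preprints show that
$$\omega(a,b,a)\le a+b+\frac{a^2}{4b}\qquad\text{for }b\ge a>0$$
(Uznański, 2026; Amanov et al., 2026, Theorem 1.2). This gives exponent $3/2$ at $\theta=1/6$ and $25/16$ at $\theta=1/4$. If $\omega=2$, then splitting into square blocks gives $\omega(a,b,a)=a+b$ for $b\ge a$. Together with Theorem 4.1, this yields the following.

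**Corollary 5.1.** *Fix $\varepsilon\le1/50$ and $\theta\in[\frac16,\frac14]$. Let $r=T^\theta$ and $T^5\le V\le T^{O(1)}$. If $\omega=2$, the least dimension of an $\varepsilon$-faithful linear scheme is $T^{1+2\theta+o(1)}$.*

## 6 Conclusion

For sums of word vectors over a large vocabulary, the near-linear dimension given by compressed sensing does not carry over from single documents to pairs. For LSTMs it does, because their gates can suppress the interference between words that a sum accumulates.

Our lower bounds are worst-case. The hard task is chosen after the embedding, and it can be supported on pairs of identical documents. The bounds therefore limit guarantees for all tasks and do not predict accuracy on a given benchmark. We have treated only unigram features. The main open question is the exponent for constant $r$, which lies between $5/4$ and $2\omega/3$.

## References

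Z. Allen-Zhu, R. Gelashvili, and I. Razenshteyn. Restricted isometry property for general p-norms. *SoCG*, 2015. arXiv:1407.2178.

J. Alman and H. Zhang. Generalizations of matrix multiplication can solve the light bulb problem. *FOCS*, 2023.

N. Alon. Problems and results in extremal combinatorics I. *Discrete Mathematics*, 2003.

A. Amanov, M. van den Berg, and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

S. Arora, M. Khodak, N. Saunshi, and K. Vodrahalli. A compressed sensing view of unsupervised text embeddings, bag-of-n-grams, and LSTMs. *ICLR*, 2018.

R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

R. Calderbank, S. Jafarpour, and R. Schapire. Compressed learning: universal sparse dimensionality reduction and learning in the measurement domain. Technical report, 2009.

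C. Estan and G. Varghese. New directions in traffic measurement and accounting. *SIGCOMM*, 2002.

N. Garg, J. Kleinberg, and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

K. Hänni, J. Mendel, D. Vaintrob, and L. Chan. Mathematical models of computation in superposition. arXiv, 2024.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

D. Shen et al. Baseline needs more love: on simple word-embedding-based models and associated pooling mechanisms. *ACL*, 2018.

S. Silwal, D. Woodruff, and Q. Zhang. Beyond worst-case dimensionality reduction for sparse vectors. *ICLR*, 2025.

K. Sridharan, N. Srebro, and S. Shalev-Shwartz. Fast rates for regularized objectives. *NIPS*, 2008.

K. S. Tai, R. Socher, and C. Manning. Improved semantic representations from tree-structured long short-term memory networks. *ACL*, 2015.

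P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and juntas. *FOCS*, 2012.

## A Proof of Proposition 3.1

**Part 1.** Let $u$ match $w_0$ as in Definition 3.1. The loss is 1-Lipschitz, so $\ell_{\mathcal D}(u)\le\ell_{\mathcal D}(w_0)+\varepsilon\sqrt T\|w_0\|_2$. By Sridharan et al. (2008, Theorem 1), the empirical minimizer with regularizer $\|\cdot\|_2^2/(2C)$ satisfies, with probability at least $1-\delta$,
$$\ell_{\mathcal D}(\hat u)\le\ell_{\mathcal D}(u)+\frac{\|u\|_2^2}{2C}+O\Big(\frac{CR_\varphi^2}{m}\log\frac1\delta\Big).$$
Optimizing $C$ gives the claim.

**Part 2.** There are finitely many admissible pairs. For some unit vector $w$, the score $w^\top\Psi(x_a,x_b)$ has $\ell_\infty$ distance more than $\varepsilon\sqrt T$ from the subspace of embedded scores. By duality, some signed measure $\mu$ with $\|\mu\|_1=1$ annihilates that subspace and integrates this score to more than $\varepsilon\sqrt T$.

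Draw a pair from $|\mu|$ and label it by the sign of $\mu$. Every embedded classifier has expected margin zero, so by Jensen's inequality its loss is at least $\log2$. The classifier $w_0=\varepsilon w/\sqrt T$ has expected margin above $\varepsilon^2$, and its squared margin is at most $2\varepsilon^2$ by (1). Since $\log(1+e^{-y})\le\log2-y/2+y^2/8$, its loss is below $\log2-\varepsilon^2/4$. ∎

## B Proof of Theorem 4.2

It suffices to obtain error $O(\varepsilon)$ for $\varepsilon\le1/2$. Set $K=\lceil3T/\varepsilon^2\rceil$.

### B.1 Max-Pooling on an Expander

Let $B\in\{0,1\}^{D\times V}$ have $s$ ones in each column and no zero rows. Let $\Gamma(i)$ be the support of column $i$. We call $B$ an *expander* if
$$|\Gamma(S)|\ge(1-\varepsilon^4)s|S|\qquad\text{whenever }|S|\le K .$$
The standard random construction gives an expander with $D=O(\varepsilon^{-8}K\log V)$ (Berinde et al., 2008).

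For $x\ge0$ define $\operatorname{pool}(x)_j=\max\{x_i:j\in\Gamma(i)\}$. On $\mathbb R^D$ write $\|z\|_{p*}=s^{-1/p}\|z\|_p$, so that $\|\operatorname{pool}(x)\|_{p*}\le\|x\|_p$. Applying expansion to the level sets of a $K$-sparse vector $\pi\ge0$ gives
$$\|\operatorname{pool}(\pi)\|_1\ge(1-\varepsilon^4)s\|\pi\|_1,\qquad\text{equivalently}\qquad\|B\pi-\operatorname{pool}(\pi)\|_1\le\varepsilon^4s\|\pi\|_1.\tag{10}$$

**Lemma B.1.** *Let $B$ be an expander. Suppose $\varphi$ takes values in $\mathbb N^D$ and $\|\varphi(a)-\operatorname{pool}(x_a)\|_{4*}\le2\varepsilon T^{1/4}$ for all admissible $a$. Then $\varphi$ is $(O(\varepsilon),O(1))$-faithful.*

*Proof.* Split the classifier by block and by sign. It then suffices to treat a unit vector $w\ge0$ acting on one entrywise feature $F(x,y)$, equal to $|x-y|$ or $x\odot y$.

Delete the entries of $w$ below $\varepsilon/\sqrt T$. By (1) this changes scores by at most $2\varepsilon\sqrt T$, and at most $T/\varepsilon^2$ entries remain. Take $u=\operatorname{pool}(w)/s$. Then $\|u\|_2\le s^{-1/2}$, and (1) gives $R_\varphi=O(\sqrt{sT})$. This is the required norm bound.

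Fix documents $a,b$ with BoW vectors $x,y$, and put $\pi_i=Tw_i^2+x_i^4+y_i^4$. The vector $\pi$ is $K$-sparse and $\|\pi\|_1\le3T$. For each row $j$, let $i(j)$ maximize $\pi_i$ among the words with $j\in\Gamma(i)$. Let $\rho_j$ be the sum of $\pi_i$ over the other such words. By (10), $\sum_j\rho_j\le3\varepsilon^4sT$.

For $v\in\mathbb R^V$ write $v^\circ_j=v_{i(j)}$. Then
$$0\le\operatorname{pool}(x)_j-x_j^\circ\le\rho_j^{1/4},\qquad0\le\operatorname{pool}(w)_j-w_j^\circ\le(\rho_j/T)^{1/2}.$$
Hence $\|\varphi(a)-x^\circ\|_{4*}=O(\varepsilon T^{1/4})$ and $\|\operatorname{pool}(w)-w^\circ\|_{2*}=O(\varepsilon^2)$. The vector $\varphi(a)-x^\circ$ has integer entries, so also $\|\varphi(a)-x^\circ\|_{2*}=O(\varepsilon^2\sqrt T)$. The same bounds hold for $b$ and $y$.

The triangle inequality (for the difference feature) and Hölder's inequality (for the product) now give
$$\|F(\varphi(a),\varphi(b))-F(x^\circ,y^\circ)\|_{2*}=O(\varepsilon\sqrt T).$$
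Also $\|F(x^\circ,y^\circ)\|_{2*}\le\sqrt{2T}$. Writing $c_i=w_iF(x,y)_i$, Cauchy–Schwarz yields
$$u^\top F(\varphi(a),\varphi(b))=\frac1s\sum_jc_{i(j)}+O(\varepsilon\sqrt T).$$
Finally, $0\le c_i\le\pi_i/\sqrt T$, so
$$0\le\sum_ic_i-\frac1s\sum_jc_{i(j)}\le\frac1{s\sqrt T}\sum_j\rho_j\le3\varepsilon^4\sqrt T.\qquad∎$$

### B.2 Approximate Max-Pooling in One Pass

Conservative update maintains counters $z\in\mathbb N^D$, initially zero. On reading word $i$, it increments those counters in $\Gamma(i)$ that attain $\min_{j\in\Gamma(i)}z_j$.

**Lemma B.2.** *If $B$ is an expander, then after any admissible document with BoW vector $x$ we have $\|z-\operatorname{pool}(x)\|_{4*}\le2\varepsilon T^{1/4}$.*

*Proof.* Give each occurrence of word $i$ the *value* $1+\min_{j\in\Gamma(i)}z_j$, computed just before the update. The successive values of a word strictly increase. Let $\hat x_i$ be the last one, or zero if the word is absent. The final counters are then $z=\operatorname{pool}(\hat x)$.

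Say that $i$ *skips* a level $t\in\{1,\dots,\hat x_i\}$ if none of its values equals $t$. Word $i$ skips exactly $\hat x_i-x_i$ levels.

Order $S_t=\{i:\hat x_i\ge t\}$ by the time at which each word first receives a value of at least $t$. If $i$ skips $t$, then at that time all its counters are already at least $t$. So $\Gamma(i)$ is covered by the sets $\Gamma(i')$ of earlier words $i'\in S_t$. Since $|S_t|\le T$, expansion implies that at most $\varepsilon^4|S_t|$ words skip $t$.

The increments $\kappa_t=t^4-(t-1)^4$ increase with $t$. Therefore
$$\|\hat x-x\|_4^4\le\sum_i\ \sum_{t\text{ skipped by }i}\kappa_t\le\varepsilon^4\sum_t\kappa_t|S_t|=\varepsilon^4\|\hat x\|_4^4 .$$
This gives $\|\hat x-x\|_4\le2\varepsilon\|x\|_4$. To finish, note that $0\le z-\operatorname{pool}(x)\le\operatorname{pool}(\hat x-x)$. ∎

### B.3 The LSTM

Use the columns of $B$ as word vectors and set $\beta=2s$. The state is $[z,p,q]\in\mathbb R^{3D}$. We maintain the following invariant:

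- $z$ holds the counters for all tokens except the most recent one.
- $1-p_j=\beta^{-z_j}$ for each $j$.
- $q=v'\odot(1-p)$, where $v'$ is the vector of the most recent token, initially zero.

Put $\xi_j=\beta q_j-\sum_lq_l$, a linear function of the state with values in $[-s,2s]$. If $j$ is a minimal counter of the most recent word, then $q_j=\max_lq_l>0$, and so $\xi_j>0$. Otherwise $\beta q_j\le\max_lq_l$, and so $\xi_j\le0$.

Let the input activation $i$ equal $0$ on $(-\infty,-3s]$, $1/\beta$ on $(-3s,0)$, and $1$ on $[0,\infty)$. On reading a vector $v$, update simultaneously
$$\begin{aligned}z_j&\leftarrow z_j+i(\xi_j-3s)\cdot\beta,\\ p_j&\leftarrow p_j+i(\xi_j-3s)\cdot(\beta-1)(1-p_j),\\ q_j&\leftarrow i\big(-\xi_j-5s(1-v_j)\big)\cdot(1-p_j).\end{aligned}$$
This has the form (2), with $f$ and $g$ the identity. The first two lines increment $z_j$ and divide $1-p_j$ by $\beta$ exactly when $\xi_j>0$. The third line sets $q_j$ to $v_j$ times the new value of $1-p_j$. So the invariant is preserved.

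After the end token, $q=0$ and $z$ holds the final counters. Lemmas B.1 and B.2 apply to the block $z$, and the classifier ignores the other blocks. The vector $p\in[0,1]^D$ has at most $sT$ nonzero entries, so $R_\varphi$ remains $O(\sqrt{sT})$. The memory is $3D=O(\varepsilon^{-10}T\log V)$. ∎

## C Proof of Theorem 5.1

We keep the notation of Appendix B and again aim for error $O(\varepsilon)$.

### C.1 Preserving Classifier Norms

Allen-Zhu et al. (2015, Theorem 2.2) give a binary matrix $B$ with $s$ ones per column and $O_\varepsilon(K^4\log^3V)$ rows such that
$$\|Bx\|_4^4\le(1+\varepsilon^4)s\|x\|_4^4\qquad\text{for all $K$-sparse }x .$$
Apply this to $x=1_S$, and use $n-1\le n^4-n$ on each positive entry $n$ of $B1_S$. This gives $s|S|-|\Gamma(S)|\le\varepsilon^4s|S|$, so $B$ is an expander.

For admissible $x$ we have $Bx\ge\operatorname{pool}(x)\ge0$. Applying (10) with $\pi_i=x_i^4$,
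$$\|Bx-\operatorname{pool}(x)\|_4^4\le\|Bx\|_4^4-\|\operatorname{pool}(x)\|_4^4\le2\varepsilon^4sT .$$
Lemma B.1 now proves part 1. ∎

For part 2 we concatenate two linear schemes, one for each kind of feature. As in Lemma B.1, we may assume that $w\ge0$, that $\|w\|_2\le1$, and that all nonzero entries of $w$ are at least $\varepsilon/\sqrt T$.

### C.2 The Difference Features

Use the embedding $Bx$, where $B$ is an expander with $O_\varepsilon(T\log V)$ rows. At most $\varepsilon^4T$ entries of $w$ exceed $1/(\varepsilon^2\sqrt T)$. By Hölder's inequality, deleting them changes the score by at most $(\varepsilon^4T)^{1/4}\|x-y\|_4\le2\varepsilon\sqrt T$.

After this deletion, take $u=\operatorname{pool}(w)/s$. The proof of Lemma B.1 shows that $u^\top|\operatorname{pool}(x)-\operatorname{pool}(y)|$ has error $O(\varepsilon\sqrt T)$. By (10), replacing the pooled vectors by $Bx$ and $By$ changes this score by at most $2\varepsilon^4sT\|u\|_\infty\le2\varepsilon^2\sqrt T$.

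### C.3 The Product Features

Enlarging the class of documents, take $r=T^\theta$. The entries of $w$ above $r^2/(\varepsilon\sqrt T)$ sum to at most $\varepsilon\sqrt T/r^2$. Since $x_iy_i\le r^2$, we may delete them at a cost of $\varepsilon\sqrt T$. Let $\lesssim$ hide constants depending on $\varepsilon$. We now have
$$\begin{gathered}\|w\|_\infty\lesssim r^2/\sqrt T,\qquad\|w\|_2\le1,\qquad\|w\|_1\lesssim\sqrt T,\\ \|x\|_\infty\le r,\qquad\|x\|_2\le\sqrt T,\qquad\|x\|_1\le T,\end{gathered}\tag{11}$$
and the bounds for $x$ also hold for $y$.

Set $L=\log V$ and $\lambda=C_\varepsilon L^4$, with $C_\varepsilon$ sufficiently large. Let
$$n_1=\lceil\lambda T/r^2\rceil,\qquad n_2=\lceil\lambda r^4\rceil,\qquad Z=n_1^2n_2 .$$
Since $T^{1/6}\le r\le T^{1/4}$,
$$\lambda\sqrt T\le n_1\le n_2\le2\lambda T,\qquad\lambda^2Tr^2\le n_1n_2\le4\lambda^2Tr^2,\qquad Z\ge\lambda^3T^2 .$$
In (9), take $p_i,g_i\sim\mathcal N(0,I_{n_1}/n_1)$ and $q_i\sim\mathcal N(0,I_{n_2}/n_2)$. With probability at least $0.99$, all their squared norms lie in $[1-\varepsilon,1+\varepsilon]$.

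**Lemma C.1.** *With probability at least $0.9$, the following hold for all pairwise disjoint nonempty sets of at most $K$ words.*

1. *Evaluate one of $W,X,Y$, of shape $\alpha\times\beta$, at the indicators of two sets of sizes $a\le c$. The resulting matrices satisfy*
$$|\langle M,M'\rangle|\lesssim L\sqrt{Kac/(\alpha\beta)}.$$
2. *Evaluate $W,X,Y$, in any order, at the indicators of three sets of sizes $a\le b\le c$. If the matrix of the smallest set has shape $\alpha\times\beta$, then*
$$|\operatorname{tr}(WXY)|\lesssim L^3\left[\sqrt{\frac{Kabc}Z}+\frac{bc\,(\sqrt\alpha+\sqrt a)(\sqrt\beta+\sqrt a)}Z\right].\tag{12}$$

*Proof.* Let $H$ be a fixed matrix and $G$ a standard Gaussian matrix with $n$ columns. Gaussian concentration and Chevet's inequality give, with probability at least $1-2e^{-\tau^2/2}$,
$$\|HG\|_F\le\sqrt n\|H\|_F+\tau\|H\|_{op},\qquad\|HG\|_{op}\le\|H\|_F+(\sqrt n+\tau)\|H\|_{op}.\tag{13}$$

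By cyclic permutation and transposition, write the trace as $\operatorname{tr}(M_1M_2M_3)$, where the factors belong to the sets of sizes $a,b,c$ in that order. Their shapes are $\alpha\times\beta$, $\beta\times\gamma$ and $\gamma\times\alpha$, with $\alpha\beta\gamma=Z$. Each factor is $M_j=G_j\tilde G_j^\top$, where the columns of $G_j$ and $\tilde G_j$ are the Gaussian vectors of the words in its set. The six Gaussian matrices are independent.

*The smallest set.* Apply (13) with $\tau=O(\sqrt{aL})$. This gives $\|G_1\|_{op}\lesssim1+\sqrt{aL/\alpha}$, and similarly for $\tilde G_1$. Since $\alpha,\beta\ge L$ and $\alpha\beta\ge KL^2$,
$$\|M_1\|_{op}\lesssim L\big(1+\sqrt{a/\alpha}\big)\big(1+\sqrt{a/\beta}\big),\qquad\|M_1\|_F\lesssim\|G_1\|_F+\sqrt{aL/\beta}\,\|G_1\|_{op}\lesssim\sqrt a .$$

*The middle set.* Condition on $M_1$ and apply (13) with $\tau=O(\sqrt{bL})$:
$$\|M_1G_2\|_F\lesssim\sqrt{abL/\beta},\qquad\|M_1G_2\|_{op}\lesssim\big(\sqrt a+\sqrt{bL}\,\|M_1\|_{op}\big)/\sqrt\beta .$$
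Conditioning also on $G_2$ and applying (13) to $\tilde G_2^\top$ gives
$$\|M_1M_2\|_F\lesssim\sqrt{abL/\beta}+bL\|M_1\|_{op}/\sqrt{\beta\gamma}.$$

*The largest set.* Given $M_1M_2$, the trace is a sum of $c$ independent centered Gaussian bilinear forms. Each has subexponential norm $O(\|M_1M_2\|_F/\sqrt{\alpha\gamma})$. Bernstein's inequality gives
$$|\operatorname{tr}(M_1M_2M_3)|\lesssim cL\|M_1M_2\|_F/\sqrt{\alpha\gamma}.$$
Substituting the earlier bounds and using $c\le\sqrt{Kc}$ proves (12). The same use of Bernstein's inequality gives $|\langle M,M'\rangle|\lesssim cL\|M\|_F/\sqrt{\alpha\beta}$, which proves the first claim.

With large enough constants, the three steps fail with probabilities at most $V^{-10a}$, $V^{-10b}$ and $V^{-10c}$. They involve at most $V^a$, $V^{2b}$ and $V^{3c}$ choices of sets, respectively. A separate union bound for each step, over sets, sizes and orderings, completes the proof. ∎

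Fix Gaussian vectors that satisfy the lemma and the norm bounds. To pass from indicators to a nonnegative $K$-sparse vector $v$, write $v=\int_0^\infty1_{\{v>t\}}\,dt$. The sizes $\nu(t)=|\{v>t\}|$ satisfy
$$\int1_{\nu>0}\,dt=\|v\|_\infty,\qquad\int\sqrt\nu\,dt\lesssim L\|v\|_2,\qquad\int\nu\,dt=\|v\|_1.\tag{14}$$
The middle bound follows from $\nu(t)\le\min\{K,\|v\|_2^2/t^2\}$ and $\|v\|_\infty\le\|v\|_2$. We now split (9) according to which indices coincide.

*All indices equal.* These terms sum to $(1\pm O(\varepsilon))\sum_iw_ix_iy_i$. Since $\sum_iw_ix_iy_i\le\sqrt T$, the error is $O(\varepsilon\sqrt T)$.

*All indices distinct.* Color the words independently with three colors, and restrict $w,x,y$ to one color each. The sum over distinct indices is 27 times the expected trace for the restricted vectors. These vectors have disjoint supports and satisfy (11), so we can integrate (12) using (14).

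The first term of (12) contributes $\lesssim L^6T\sqrt{K/Z}\lesssim L^6\sqrt T/\lambda^{3/2}$. When the level set of $w$ is smallest, the second term contributes
$$\lesssim L^3\,T^2\big(n_1r^2/\sqrt T+\sqrt T\big)/Z\lesssim L^3\sqrt T/\lambda^2 .$$
When the level set of $x$ or $y$ is smallest, it contributes
$$\lesssim L^3\,T^{3/2}\big(r\sqrt{n_1n_2}+L\sqrt{Tn_2}+T\big)/Z\lesssim L^4\sqrt T/\lambda^2 .$$

*Exactly two indices equal.* The terms with $i=j\ne l$ form the off-diagonal part of $\langle Y(v),Y(y)\rangle$, where $v_i=w_ix_i\|p_i\|_2^2$ and $\|v\|_2\lesssim r$. A random two-coloring, the first claim of Lemma C.1 and (14) bound their sum by
$$\lesssim L^3r\sqrt{KT/(n_1n_2)}\lesssim L^3\sqrt T/\lambda .$$
The case $i=l\ne j$ is symmetric. The terms with $j=l\ne i$ form the off-diagonal part of $\langle W(w),W(v)\rangle$, where $v_j=x_jy_j\|q_j\|_2^2$ and $\|v\|_2\lesssim\sqrt T$. Their sum is $\lesssim L^3\sqrt{KT}/n_1\lesssim L^3\sqrt T/\lambda$.

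The hidden constants do not depend on $C_\varepsilon$. Taking $C_\varepsilon$ large, we obtain, uniformly in $w,x,y$,
$$\operatorname{tr}\big(W(w)X(x)Y(y)\big)=\sum_iw_ix_iy_i+O(\varepsilon\sqrt T).\tag{15}$$

*The embedding.* Let $J$ be the real tensor rank of multiplying an $n_1\times n_2$ matrix by an $n_2\times n_1$ matrix. There are linear forms with
$$\operatorname{tr}(WXY)=\sum_{j=1}^J\gamma_j(W)\,\alpha_j(X)\,\beta_j(Y).$$
Embed $x$ by the $2J$ linear coordinates $\alpha_j(X(x))\pm\beta_j(Y(x))$, and give the corresponding product features the weights $\pm\gamma_j(W(w))/4$. The resulting score is the average of $\operatorname{tr}(W(w)X(x)Y(y))$ and $\operatorname{tr}(W(w)X(y)Y(x))$. By (15), its error is $O(\varepsilon\sqrt T)$.

Splitting the matrices into blocks gives $J\le O(\lambda^3)\,T^{\omega(1-2\theta,\,4\theta,\,1-2\theta)+o(1)}$. This bound also absorbs the $O_\varepsilon(T\log V)$ coordinates of Section C.2, which proves part 2. ∎
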